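# The Smoothed Gomory-Chvátal Rank of a Polytope Is Polynomial

Claude

*Autonomous unpublished manuscript*

The number of rounds of Gomory-Chvátal cuts needed to reach the integer hull of a polytope can be exponential in the input size, even in the plane. We show that this behavior is unstable. Suppose that every entry of an $m\times n$ constraint matrix with rows of norm at most one receives independent Gaussian noise of standard deviation $\sigma\le1$. Then, with high probability and for all right-hand sides at once, each resulting polytope of diameter at most $R$ has rank at most $\operatorname{poly}(m,1/\sigma)(\log R)^{1+o(1)}$. The exponent of $\log R$ is best possible: for almost every polytope $P$ of dimension at least two, the rank of $tP$ is $(\log t)^{1+o(1)}$ as $t\to\infty$ outside a set of density zero. For matrices of full column rank with no row orthogonal to a nonzero integral vector, we also characterize when the two-sided systems $l\le Ax\le b$ have bounded rank.

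*Key words*: Gomory-Chvátal rank; cutting planes; smoothed analysis; geometry of numbers
*MSC subject classification*: Primary: 90C10; secondary: 11H46, 11J83

## 1. Introduction.

Cutting planes strengthen the linear relaxation of an integer program, and a basic measure of their power is the number of rounds after which the relaxation is exact. If $c$ is integral and $cx\le d$ holds on a polytope $P\subseteq\mathbb R^n$, then $cx\le\lfloor d\rfloor$ is called a Gomory-Chvátal (GC) cut (Gomory [16], Chvátal [6]). Imposing all these cuts gives the closure $P'$. Finitely many repetitions lead to the integer hull $P_I$ (Chvátal [6], Schrijver [23]), and the least number that suffices is the *rank* $\operatorname{rk}(P)$. It can be very large: the triangle with vertices $(0,0)$, $(1,0)$, and $(1/2,R)$ has rank at least $R$.

Dunkel and Schulz [13] and, independently, Dadush et al. [11] proved that $P'$ is a rational polytope even if $P$ is nonrational. The procedure is therefore well behaved on the whole space of real data, and one can ask how many rounds it takes at a typical point of that space. We show that the answer is polynomial in the number of constraints and nearly linear in the logarithm of the diameter. More precisely, let $m\ge n\ge2$, take any $m\times n$ matrix with rows of norm at most one, and obtain $A$ by adding independent Gaussian noise of standard deviation $\sigma\le1$ to every entry. For $0<\delta\le 1/2$, with probability at least $1-\delta^{n-1}$,

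$$\operatorname{rk}(P)\le\Big(\frac{m}{\sigma\delta}\Big)^{O(1)}\log R\,(\log\log R)^4 \tag{1}$$

for all $R\ge16$ and all polytopes $P=\{x\mid Ax\le b\}$ of diameter at most $R$ (Theorem 5.1). The right-hand side may be chosen after the noise is revealed. For a given $R$, the bound survives rounding $A$ to polynomially many bits (Corollary 5.1).

The dependence on $R$ is optimal up to the $\log\log$ factors. For almost every polytope $P$, we prove the logarithm law $\operatorname{rk}(tP)=(\log t)^{1+o(1)}$, where $t\to\infty$ outside a set of density zero (Theorem 5.2).

For a fixed integral matrix, Cook et al. [10] bounded the rank independently of the right-hand side. The logarithm law shows that this fails for almost all real matrices that define polytopes. It does hold for some nonrational ones. Suppose that $A$ has full column rank and no row orthogonal to a nonzero integral vector. We show that the polytopes $\{x\mid l\le Ax\le b\}$ have bounded rank exactly if every product of $n$ linearly independent row forms is bounded away from zero on $\mathbb Z^n\setminus\{0\}$ (Theorem 5.3). Totally real number fields give examples in every dimension.

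Good upper bounds on the rank have mostly been confined to the 0/1 cube. There, Eisenbrand and Schulz [15] proved the bound $O(n^2\log n)$, and the worst case is $\Theta(n^2)$ by results of Rothvoß and Sanità [21] and Del Pia [12]. For general integer variables, the bounds of Cook et al. [9, 10] are at least exponential in the dimension, and the second is also exponential in the encoding length of the matrix. For the stronger split cuts, Bhardwaj and Narayanan [2] recently proved a polynomial worst-case bound, which the triangle above rules out for GC cuts. Our noise model is that of Spielman and Teng [25]; we know of no earlier smoothed analysis of the GC rank. On the number-theoretic side, the closest relatives of our results are the logarithm laws of Kleinbock and Margulis [19] and Skriganov's [24] work on counting lattice points in typical polytopes.

Two restrictions should be kept in mind. The rank counts rounds rather than individual cuts, so (1) is not a bound on running time. Moreover, our model perturbs all constraints, including any bounds on the variables.

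We fix notation in §2 and outline the argument in §3. Section 4 collects the tools we need, and §5 contains the proofs of the main results.

## 2. Basics and notations.

Throughout, $n\ge2$, logarithms are natural, and implied constants are absolute unless we say otherwise. We write $ax$ for the scalar product, $\|\cdot\|$ for the Euclidean or the operator norm, and $a_i$ for the rows of $A$. For vectors, $|x|$, $1/x$, and inequalities are understood componentwise, and $\Pi(x):=\prod_i|x_i|$. For a real number $\beta$, we put $\beta^+:=\max\{\beta,0\}$ and $\{\beta\}:=\beta-\lfloor\beta\rfloor$.

For a compact convex set $K$, let $h_K(u):=\max\{ux\mid x\in K\}$. We call $K$ a *convex body* if it has interior points. Its *lattice width* is then the minimum of $h_K(u)+h_K(-u)$ over $u\in\mathbb Z^n\setminus\{0\}$. A convex body $Q=-Q$ is the unit ball of a norm $\|\cdot\|_Q$, and its polar is $Q^\circ:=\{u\mid h_Q(u)\le1\}$.

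For a polytope $P$, let $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. These sets form a decreasing sequence of polytopes [13, Corollary 5.3 and Theorem 5.1]. The closure is monotone, so enlarging $P$ without adding integer points cannot decrease its rank.

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $v\in\mathbb Z^n$. If $Av$ has no zero component, we define

$$Q_A(v):=\{x\in\mathbb R^n\mid |Ax|\le|Av|\},\qquad \omega_A(v):=\min_{u\in\mathbb Z^n\setminus\{0\}}h_{Q_A(v)}(u).$$

Thus $2\omega_A(v)$ is the lattice width of $Q_A(v)$. If $Av$ has a zero component, we set $\omega_A(v):=0$. Our central parameter is

$$T_A(R):=\max\big(\{2\}\cup\{1/\omega_A(v)\mid v\in\mathbb Z^n,\ 0<\|v\|\le R\}\big).$$

## 3. General proof idea.

The triangle of §1 has large rank because many multiples of one integral vector fit between $P_I$ and the apex. Suppose that $P=\{x\mid Ax\le b\}$ contains the two points $y\pm Lv$. Then it contains all of $y+LQ_A(v)$. If $L\omega_A(v)$ is large, this set contains enough integer points to place $y$ in $P_I$. Hence $T_A$ limits obstructions of this kind. We show that it also limits the rank, and then we estimate it. There are five steps:

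1. Show that two rounds move $P$ away from the integer points outside $P$.
2. Show that, once this distance is gained, a suitable family of valid inequalities improves at constant speed.
3. Deduce that $\operatorname{rk}(P)\le n^{O(1)}T\log T$ for $T=T_A(n^{O(1)}R)$, and prove a complementary lower bound.
4. Bound $T_A(R)$ for a randomly perturbed matrix.
5. Derive the main results.

*Step* 1: *Gaining distance.* Since $b$ is arbitrary, an infeasible integer point $z$ can be arbitrarily close to $P$. Dunkel and Schulz [13] cover a nonrational facet by a "tent" of GC cuts. We use a quantitative version of their idea. The first round builds a tent with apex $z$, and the second removes a neighborhood of the apex.

*Step* 2: *Constant speed.* The classical rank bounds treat one face after another and lose a factor in every dimension. We instead bound the support function from above by a smooth convex function $H$, a logarithmic Laplace transform (cf. Bubeck and Eldan [3]). At each relevant $u$, a transference theorem gives an integral direction $e$ in which $H$ is almost linear, with a slope far from an integer. Then either the cut for $u$ or the average of the cuts for $u\pm e$ gains a constant. A barrier function and transference are also combined by Bhardwaj and Narayanan [2], who work in the primal space with split disjunctions.

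*Step* 3: *Bounds on the rank.* We reduce the violation of each inequality of $P_I$ geometrically, as in [2] and in the scaling argument of [15]. All estimates are made in a norm adapted to the part of $P$ that the inequality cuts off. As a result, the diameter of $P$ enters only through $T$.

*Step* 4: *Random matrices.* A small value of $\omega_A$ is witnessed by two orthogonal integral vectors. They are short, in dual senses, for a box formed from $n$ rows of $A$. For a fixed box, a witness of size $\varepsilon$ exists with probability about $\varepsilon^{n-1}$, and about $(\log R)^{n-1}$ boxes matter. The two exponents agree, which is why the answer is $\log R$ in every dimension.

*Step* 5: *Proof of the main results.* The upper bounds follow from Steps 3 and 4. For the lower bound in the logarithm law, we find a witness inside a vertex cone of $P$.

## 4. Preliminaries.

We use the classical theorems of Blichfeldt and Minkowski (see Cassels [4]). Minkowski's theorem on linear forms is needed in the following form. If $n$ linear forms on $\mathbb R^n$ have determinant $D\ne0$, and $c_1,\dots,c_n>0$ have product at least $|D|$, then at some nonzero integral vector the $i$th form has absolute value at most $c_i$ for every $i$, with strict inequality for $i=n$. We also need the flatness theorem.

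**Theorem 4.1 (Kannan and Lovász [18]).** *There is a number $f=f(n)=O(n^2)$, with $f\ge1$, such that every convex body in $\mathbb R^n$ of lattice width greater than $f$ has an integer point in its interior.*

**Lemma 4.1.** *Let $U$ be a convex body of lattice width greater than $2f$. Then $U\cap\mathbb Z^n$ is not contained in a hyperplane, and hence $\operatorname{vol}U\ge1/n!$. If $U$ is symmetric about $y$, then $y$ is an interior point of $\operatorname{conv}(U\cap\mathbb Z^n)$.*

*Proof.* Let $c\neq0$, and let $p^+$ and $p^-$ maximize and minimize $cx$ over $U$. The bodies $(p^\pm+U)/2\subseteq U$ have interior integer points $z^\pm$. These satisfy $cz^-<(cp^++cp^-)/2<cz^+$. As $c$ was arbitrary, both assertions follow. □

**Lemma 4.2.** *Let $E$ be an ellipsoid centered at the origin. If $x+E$ contains no integer point, then some $e\in\mathbb Z^n$ satisfies $\operatorname{dist}(ex,\mathbb Z)\ge1/4$ and $h_E(e)\le4n^2$.*

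*Proof.* Håstad's transference theorem [17] gives a nonzero $e_0\in\mathbb Z^n$ with

$$\frac{\operatorname{dist}(e_0x,\mathbb Z)}{h_E(e_0)}\ge\frac{\min_{z\in\mathbb Z^n}\|x-z\|_E}{6n^2+1}>\frac1{6n^2+1}.$$

Take $e=ke_0$, where $k$ is an integer with $k\operatorname{dist}(e_0x,\mathbb Z)\in[1/4,1/2]$. □

**Lemma 4.3.** *There is an absolute constant $\gamma\ge1$ with the following property. If a real random variable $Y$ has a log-concave density, mean $0$, and variance $1$, then $\Pr(Y\ge1/\gamma)>0$, and $\log\mathbb E\exp(\tau Y)\le\gamma\tau^2$ for $|\tau|\le1/\gamma$.*

*Proof.* By Lovász and Vempala [20, §5], the density is at most $1$, we have $\Pr(Y\ge0)\ge1/3$, and $\Pr(|Y|>t)\le\exp(1-t)$. The first two facts give the first assertion. The third gives the second by Taylor expansion. □

The next lemma relates $\omega_A$ to products of linear forms. For a nonsingular $n\times n$ matrix $B$, put $\nu_B(v):=\Pi(Bv)/|\det B|$.

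**Lemma 4.4.** *Let $A$ have full column rank, and let $v\in\mathbb Z^n$ be such that $Av$ has no zero component. Let $B$ range over the nonsingular $n\times n$ submatrices of $A$. Then*

(i) $\omega_A(v)=\min_B\omega_B(v)$, *and* $\omega_B(v)=\min\{|uB^{-1}|\,|Bv|\mid u\in\mathbb Z^n\setminus\{0\}\}$;

(ii) $\omega_B(v)\le2n\,\nu_B(v)^{1/(n-1)}$;

(iii) *for each $B$, some nonzero $v'\in\mathbb Z^n$ satisfies $|Bv'|\le n|Bv|$ and $\nu_B(v')\le n\,\omega_B(v)$.*

*Proof.* By linear programming duality, $h_{Q_A(v)}(u)=\min\{|y|\,|Av|\mid yA=u\}$. Some optimal $y$ is supported on linearly independent rows. This proves (i).

Write $w=Bv$, $y=uB^{-1}$, $\nu=\nu_B(v)$, and $\omega=\omega_B(v)$. As linear forms in $u$, the expressions $y_1w_1,\dots,y_{n-1}w_{n-1}$ and $uv=\sum_iy_iw_i$ have determinant $\pm\nu$. Hence some nonzero integral $u$ satisfies $|y_iw_i|\le\nu^{1/(n-1)}$ for $i<n$ and $|uv|<1$. Then $uv=0$, which bounds $|y_nw_n|$ and proves (ii).

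For (iii), we may take $v'=v$ if $\nu\le\omega$. Otherwise, let $u$ attain $\omega=\sum_i|y_iw_i|$, and assume that the last term is the largest. The forms $(Bx)_i/w_i$ for $i<n$, together with $ux$, have determinant $\pm y_nw_n/\nu$. Put $\tau:=(\omega/\nu)^{1/(n-1)}<1$. Some nonzero integral $v'$ satisfies $|(Bv')_i|\le\tau|w_i|$ for $i<n$ and $uv'=0$. The last equation gives $|(Bv')_n|\le n\tau|w_n|$. Thus $\nu_B(v')\le n\tau^n\nu\le n\omega$. □

Finally, we need a random version of Minkowski's theorem.

**Theorem 4.2 (Athreya and Margulis [1, Theorem 2.2]).** *For each $n\ge2$, there is a constant $C_n$ such that a Haar-random lattice of determinant one in $\mathbb R^n$ misses a given measurable set $S$ with probability at most $C_n/\operatorname{vol}S$.*

## 5. The main proof.

We now carry out the five steps of §3.

### 5.1. Step 1.

The first lemma gives a condition under which a point close to an infeasible integer point disappears within two rounds.

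**Lemma 5.1.** *Let $P=\{x\mid Ax\le b\}$ be a polytope, $x\in P$, and $z\in\mathbb Z^n\setminus P$. Let $s$ be a positive vector with $s\ge b-Ax$ and $s\ge|A(x-z)|$. If no nonzero $v\in\mathbb Z^n$ satisfies $|Av|\le8nf\,s$, then $x\notin P^{(2)}$.*

*Proof.* Consider the convex body $U:=\frac1{4n}\operatorname{conv}\{0,a_1/s_1,\dots,a_m/s_m\}$. Its width in a nonzero integral direction $v$ is at least $\max_i|a_iv|/(4ns_i)>2f$. By Lemma 4.1, it contains linearly independent integral vectors $u_1,\dots,u_n$.

Each $u_j$ has the form $yA$ with $y\ge0$ and $ys\le1/(4n)$. Therefore

$$|u_j(x-z)|\le\frac1{4n},\qquad h_P(u_j)\le yb\le u_jx+\frac1{4n}<u_jz+1.$$

It follows that $u_j(p-z)\le0$ for all $p\in P'$ and all $j$. Let $u:=u_1+\dots+u_n$. Since $z\notin P'$ and the $u_j$ are linearly independent, $u(p-z)<0$ on the compact set $P'$. Hence $u(p-z)\le-1$ on $P^{(2)}$, whereas $|u(x-z)|\le1/4$. □

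### 5.2. Step 2.

From now on, let $\lambda:=2^{10}\gamma^3n^4$, with $\gamma$ as in Lemma 4.3.

**Lemma 5.2.** *Let $K$ be a nonempty polytope, $S=-S$ a convex body, and $\Omega:=K+S$. Define*

$$H(u):=\lambda\log\Big(\frac1{\operatorname{vol}S}\int_\Omega\exp(uy/\lambda)\,dy\Big).$$

*Let $w\in\mathbb R^n$, let $\alpha\in\mathbb R$, and let $W$ be a positive integer. Suppose that $wy\le\alpha+W$ for all $y\in\Omega$, and that $wz\le\alpha$ for all $z\in\Omega\cap\mathbb Z^n$. Put $\alpha_t:=\alpha+W-t/16$. Then, for $t=0,1,\dots,8W$,*

$$uy\le H(u-\theta w)+\theta\alpha_t\qquad\text{for all }y\in K^{(t)},\ u\in\mathbb Z^n,\ \theta\in[0,1].\tag{2}$$

*Proof.* Jensen's inequality on the sets $y+S$, for $y\in K$, gives $H\ge h_K$. Writing $uy=(u-\theta w)y+\theta wy$ now proves (2) for $t=0$.

Assume (2) for some $t<8W$, and fix $u\in\mathbb Z^n$. It suffices to prove (2) for $t+1$ at a value $\theta$ that minimizes $H(u-\theta w)+\theta\alpha_{t+1}$ over $[0,1]$. If $\theta=0$, the inequality is unchanged. So let $\theta>0$.

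Let $X$ be a random point of $\Omega$ with density proportional to $\exp((u-\theta w)y/\lambda)$. This density is log-concave, and $x:=\mathbb EX=\nabla H(u-\theta w)$. The derivative of the minimized function at $\theta$ is nonpositive. Thus

$$wx\ge\alpha_{t+1}\ge\alpha+W/2.$$

Let $E$ be the ellipsoid with $h_E(e)=\sqrt{\operatorname{Var}(eX)}/(2\gamma)$ for all $e\in\mathbb R^n$. By Lemma 4.3, $h_\Omega(e)\ge ex+2h_E(e)$ for all $e$; that is, $x+2E\subseteq\Omega$. In particular, $h_E(w)\le W/4$. Every $y\in x+E$ therefore lies in $\Omega$ and satisfies $wy>\alpha$, so it is not integral.

By Lemma 4.2, there is an $e\in\mathbb Z^n$ with $\{ex\}\in[1/4,3/4]$ and $\sqrt{\operatorname{Var}(eX)}\le8\gamma n^2$. Lemma 4.3 and the choice of $\lambda$ yield

$$H(u\pm e-\theta w)-H(u-\theta w)=\lambda\log\mathbb E\exp(\pm eX/\lambda)\le\pm ex+\frac{\gamma\operatorname{Var}(eX)}{\lambda}\le\pm ex+\frac1{16}.$$

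Put $\beta:=H(u-\theta w)+\theta\alpha_t+1/16$. By the induction hypothesis, the inequalities

$$uy\le\beta,\qquad(u+e)y\le\beta+ex,\qquad(u-e)y\le\beta-ex$$

are valid for $K^{(t)}$. If $\{\beta\}\ge1/8$, rounding the first gives $uy\le\beta-1/8$. If $\{\beta\}<1/8$, then $\{\beta+ex\}+\{\beta-ex\}=1+2\{\beta\}$. Rounding the other two and averaging then gives $uy\le\beta-1/2$. In both cases, every $y\in K^{(t+1)}$ satisfies

$$uy\le H(u-\theta w)+\theta\alpha_t-\frac1{16}\le H(u-\theta w)+\theta\alpha_{t+1}.\qquad\square$$

### 5.3. Step 3.

We combine the first two steps into a deterministic bound. Let $N:=56n^2f$.

**Lemma 5.3.** *Let $R\ge1$, and let $P=\{x\mid Ax\le b\}$ be a nonempty polytope of diameter at most $R$. If $T:=T_A(NR)$ is finite, then $\operatorname{rk}(P)\le n^{O(1)}\,T\log T$.*

*Proof.* A small increase of all components of $b$ adds no integer points. We may therefore assume that $P$ is full-dimensional and has diameter at most $2R$. Put $L:=2fT$. Then

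$$LQ_A(v)\text{ has lattice width greater than }2f\quad\text{for all }v\in\mathbb Z^n\text{ with }0<\|v\|\le NR.\tag{3}$$

Call a segment *long* if its endpoints are $y\pm Lv$ for some nonzero $v\in\mathbb Z^n$. If such a segment lies in $P$, then $\|v\|\le R$ and $y+LQ_A(v)\subseteq P$. By (3) and Lemma 4.1,

$$\text{the midpoint of every long segment in }P\text{ is an interior point of }P_I.\tag{4}$$

**Claim 5.1.** *There is a number $\Delta=(nT)^{O(n)}$ such that $P_I$ is described by integral inequalities $cx\le d$, each of which has two properties: $h_P(c)-d\le\Delta$, and the cap $P_c:=\{x\in P\mid cx\ge d\}$ contains no long segment.*

*Proof of Claim* 5.1. If $P_I$ is full-dimensional, take its facet inequalities with primitive $c$. By (4), $P_c$ contains no long segment, so Blichfeldt's theorem gives $\operatorname{vol}P_c\le(2L)^n$. The cap contains the simplex spanned by $n$ affinely independent integer points of the facet and a maximizer of $cx$ over $P$. This simplex has volume at least $(h_P(c)-d)/n!$. Hence $h_P(c)-d\le n!\,(2L)^n$.

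If $P_I$ is not full-dimensional, then by (4) there is no long segment in $P$ at all. For $P_I=\varnothing$, take $c=0$ and $d=-1$. Otherwise, note that $\|v\|_{P-P}>1/(2L)$ for all nonzero $v\in\mathbb Z^n$. Thus $2fL(P-P)^\circ$ has lattice width greater than $2f$. By Lemma 4.1, it contains the rows of a nonsingular integral matrix $J$. Then $JP$ lies in a cube of side $2fL$. By Cramer's rule, the integral polytope $JP_I$ is described by supporting integral inequalities $\tilde cy\le d$ with $\|\tilde c\|_\infty\le n!\,(2fL)^n$. For $c=\tilde cJ$, we get $h_P(c)-d\le n\cdot n!\,(2fL)^{n+1}$. □

Fix one of these inequalities, and let $g_0:=h_P(c)-d$. It suffices to derive it in $n^{O(1)}T\log T$ rounds. If $g_0<1$, one round is enough, so assume $1\le g_0\le\Delta$.

Let $x_0$ be the centroid of the convex body $P_c$, and let $p$ maximize $cx$ over $P$. Put $s^0:=b-Ax_0>0$, and consider the Macbeath region

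$$Q:=(P-x_0)\cap(x_0-P)=\{x\mid|Ax|\le s^0\}.$$

Every vector in $Q$ has Euclidean norm at most $R$. Moreover,

$$h_Q(c)\le g_0,\tag{5}$$

$$\|y-x_0\|_Q\le3n\big(1+(d-cy)^+/g_0\big)\quad\text{for }y\in P,\tag{6}$$

$$\|v\|_Q>1/(2L)\quad\text{for }v\in\mathbb Z^n\setminus\{0\}.\tag{7}$$

Indeed, (5) holds because $x_0+Q\subseteq P$ and $cx_0\ge d$. For (6), the centroid property $x_0-P_c\subseteq n(P_c-x_0)$ gives $P_c-x_0\subseteq nQ$. With $k:=1+(d-cy)^+/g_0$, the point $p+(y-p)/k$ lies in $P_c$. Hence $\|y-p\|_Q\le2nk$, and (6) follows. Finally, if $2Lv\in Q$, then by (5) the cap contains the two points $(p+x_0)/2\pm Lv$. This is excluded by Claim 5.1, which proves (7).

By (7) and Minkowski's theorem, $\operatorname{vol}Q\le(4L)^n$. Define

$$\varepsilon:=\min\Big\{\frac1{8\Delta},\ \frac1{26n\cdot n!\,(8NL^2)^n}\Big\},$$

and note that $\log(1/\varepsilon)=O(n\log(nT))$.

**Claim 5.2.** *If $x\in P^{(2)}$, $cx\ge d-g_0$, and $z\in\mathbb Z^n$ satisfies $\|x-z\|_Q\le\varepsilon$, then $z\in P$.*

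*Proof of Claim* 5.2. Suppose that $a_iz>b_i$. Then $b_i-a_ix<a_i(z-x)\le\varepsilon s^0_i$. By (6), $\|x-x_0\|_Q\le6n$, so $b-Ax\le7ns^0$. Apply Lemma 5.1 with $s_i=\varepsilon s_i^0$ and $s_j=7ns^0_j$ for $j\ne i$. Since $x\in P^{(2)}$, some nonzero $v\in\mathbb Z^n$ satisfies $|Av|\le8nf\,s$. Consequently,

$$Q_A(v)\subseteq N\Sigma,\qquad\text{where }\Sigma:=\{y\in Q\mid|a_iy|\le\varepsilon s^0_i\}.$$

In particular, $\|v\|\le NR$. By (3) and Lemma 4.1, $(NL)^n\operatorname{vol}\Sigma\ge1/n!$.

On the other hand, the vector $q:=(x-x_0)/(6n)\in Q$ satisfies $a_iq\ge(1-\varepsilon)s_i^0/(6n)\ge s^0_i/(12n)$. The translates $\Sigma+25n\varepsilon k\,q$, for integers $0\le k\le1/(25n\varepsilon)$, are therefore pairwise disjoint subsets of $2Q$. Hence $\operatorname{vol}\Sigma\le25n\varepsilon(8L)^n$. The two volume bounds contradict the choice of $\varepsilon$. □

Now put

$$M:=7n(fL+\lambda),\qquad M':=\lambda\log(n!/\varepsilon^n),\qquad W:=\lceil20(3M+M')\rceil,$$

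so that $W\le n^{O(1)}T$.

**Claim 5.3.** *Let $t\ge2$, and suppose that $K:=P^{(t)}$ is nonempty with $h_K(c)-d\ge1$. Then $cy-d\le\frac9{10}(h_K(c)-d)$ for all $y\in K^{(8W)}$.*

*Proof of Claim* 5.3. Let $\Omega:=K+\varepsilon Q$, $g:=h_\Omega(c)-d$, and $\ell(y):=(cy-d)/g$. Then $\ell\le1$ on $\Omega$. By (5) and $\varepsilon g_0\le1/8$,

$$g\le\tfrac98(h_K(c)-d)\le2g_0.\tag{8}$$

Every integer point $z\in\Omega$ satisfies $cz\le d$. Otherwise, $z$ would be within $Q$-distance $\varepsilon$ of a point $x\in K$ with $cx\ge d-g_0$. Claim 5.2 would give $z\in P$, contradicting the validity of $cx\le d$ for $P_I$. Thus Lemma 5.2 applies with $S=\varepsilon Q$, $w=Wc/g$, and $\alpha=Wd/g$. Note that $wy=\alpha+W\ell(y)$.

If $y\in x+\varepsilon Q$ with $x\in K$, then (5) and (8) give $(d-cx)^+\le g_0+2g_0(1-\ell(y))$. With (6), we obtain

$$\|y-x_0\|_Q\le7n(2-\ell(y))\qquad\text{for }y\in\Omega.\tag{9}$$

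By (7), the body $w+fLQ^\circ$ has lattice width greater than $f$. It therefore contains an integral vector $u=w+r$, where $h_Q(r)\le fL$. Set $\beta:=\alpha+rx_0$. For $y\in\Omega$, (9) yields

$$uy=\beta+W\ell(y)+r(y-x_0),\qquad|r(y-x_0)|+\lambda\|y-x_0\|_Q\le M(2-\ell(y)).\tag{10}$$

Because $M\le W/2$ and $\ell\le1$, it follows that

$$(u-w/2)y\le\beta-\alpha/2+W/2+M-\lambda\|y-x_0\|_Q\qquad\text{for }y\in\Omega.$$

Since $\int_{\mathbb R^n}\exp(-\|y\|_Q)\,dy=n!\operatorname{vol}Q$, we conclude that

$$H(u-w/2)\le\beta-\alpha/2+W/2+M+M'.$$

Now let $y\in K^{(8W)}$ with $\ell(y)\ge0$. From (10), and from (2) after $8W$ rounds with $\theta=1/2$, we get

$$\beta+W\ell(y)-2M\le uy\le H(u-w/2)+\tfrac12(\alpha+W/2)\le\beta+\tfrac34W+M+M'.$$

Thus $\ell(y)\le3/4+1/20=4/5$, and (8) completes the proof. □

After two initial rounds and $O(\log(2\Delta))=O(n\log(nT))$ applications of Claim 5.3, all remaining points satisfy $cy<d+1$. One further round gives $cy\le d$. The total number of rounds is $O(Wn\log(nT))\le n^{O(1)}T\log T$. □

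For lower bounds, we use an argument of Chvátal et al. [7]; see also Conforti et al. [8].

**Lemma 5.4.** *Let $P=\{x\mid Ax\le b\}$ be a polytope. Let $p\in P$, $v\in\mathbb Z^n$, and $\mu>0$ be such that $p-\mu v\in P_I$. Suppose that $u=yA$ is integral, where $y_i=0$ unless $a_ip=b_i$. Then*

$$\operatorname{rk}(P)\cdot|y|\,|Av|\ge\operatorname{dist}(up,\mathbb Z).$$

*Proof.* Let $q:=p-\mu v$ and $p_k:=p-\min\{k,\mu\}v$. We show by induction that $p_k\in P^{(k)}$. If $k+1\ge\mu$, then $p_{k+1}=q\in P_I$. Otherwise, let $c\in\mathbb Z^n$. If $cv\ge1$, then $cp_{k+1}\le cp_k-1$. If $cv\le0$, then $cp_{k+1}\le cq$. In both cases, $p_{k+1}$ satisfies the GC cut for $P^{(k)}$ with normal $c$.

The affine function $\varphi(x):=\sum_i|y_i|\,a_i(p-x)$ is at least $|u(p-x)|$ on $P$. It is therefore at least $\operatorname{dist}(up,\mathbb Z)$ at every integer point of $P$, and hence on $P_I$. For $k=\operatorname{rk}(P)$, we have $p_k\in P_I$ and $\varphi(p_k)\le k|y|\,|Av|$. □

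### 5.4. Step 4.

Call a positive vector $s\in\mathbb R^n$ *$\varepsilon$-bad* for a nonsingular matrix $B$ if there are nonzero $u,v\in\mathbb Z^n$ with

$$|Bv|\le s\qquad\text{and}\qquad|uB^{-1}|\le\varepsilon/s.\tag{11}$$

We first estimate the probability of this event, uniformly in $s$.

**Lemma 5.5.** *Let $B$ be an $n\times n$ matrix of independent normal entries with arbitrary means and common standard deviation $\sigma\in(0,1]$. Let $\kappa\ge2$, $0<\varepsilon<1/n$, and $s>0$. The probability that $\|B\|\le\kappa$, $\|B^{-1}\|\le\kappa^n$, and $s$ is $\varepsilon$-bad for $B$ is at most $(n\kappa/\sigma)^{O(n)}\varepsilon^{n-1}$.*

*Proof.* We may take $u$ and $v$ in (11) to be primitive. Since $|uv|=|(uB^{-1})(Bv)|\le n\varepsilon<1$, they are orthogonal. Group the pairs of orthogonal primitive vectors according to the powers of two $U,V\ge1$ with $U\le\|u\|<2U$ and $V\le\|v\|<2V$.

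**Claim 5.4.** *Each group contains at most $n^{O(n)}(UV)^{n-1}$ pairs.*

*Proof of Claim* 5.4. By symmetry, assume $U\le V$. There are at most $(5U)^n$ choices for $u$. The lattice $\mathbb Z^n\cap u^\perp$ has determinant $\|u\|\ge U$. If $u_j\neq0$, it contains the $n-1$ independent vectors $u_j\mathbf e_i-u_i\mathbf e_j$, $i\ne j$, where the $\mathbf e_i$ are the unit vectors. These have length at most $2V$, so the covering radius is at most $(n-1)V$. The Voronoi cells of the possible vectors $v$ thus lie in a ball of radius $(n+1)V$ in $u^\perp$. Their number is at most $(2(n+1)V)^{n-1}/U$. □

Fix a pair $(u,v)$, and put $w:=Bv$. If this pair witnesses the event of the lemma, then $w$ and $uB^{-1}$ belong to

$$\mathcal W_V:=\{w\mid|w|\le s,\ \kappa^{-n}V\le\|w\|\le2\kappa V\}$$

and

$$\mathcal Y_U(w):=\{y\in w^\perp\mid|y|<2\varepsilon/s,\ U/(2\kappa)<\|y\|<2\kappa^nU\},$$

respectively. The density of $w$ is at most $(\sigma V)^{-n}$.

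**Claim 5.5.** *Given $w$, the conditional probability that $\|B\|\le\kappa$ and $uB^{-1}\in\mathcal Y_U(w)$ is at most $(2\kappa^2/(\sigma U))^{n-1}\operatorname{vol}_{n-1}\mathcal Y_U(w)$.*

*Proof of Claim* 5.5. Consider the linear map $F\colon w^\perp\to v^\perp$ given by $F(y)=yB$. The restriction of $B$ to $v^\perp$ is independent of $w$. Hence, given $w$, the matrix of $F$ in orthonormal bases has independent normal entries of variance $\sigma^2$. In particular, $F$ is almost surely invertible, and for fixed $y\neq0$ the vector $F(y)$ has density at most $(\sigma\|y\|)^{1-n}$.

Let $D_\rho$ be the ball of radius $\rho$ around $u$ in $v^\perp$, and define

$$\chi_\rho:=\frac{\operatorname{vol}_{n-1}\{y\in\mathcal Y_U(w)\mid F(y)\in D_\rho\}}{\operatorname{vol}_{n-1}D_\rho}.$$

By Fubini's theorem, the conditional expectation of $\chi_\rho$ is at most $(2\kappa/(\sigma U))^{n-1}\operatorname{vol}_{n-1}\mathcal Y_U(w)$. On the event in the claim, $F^{-1}(u)$ lies in the relatively open set $\mathcal Y_U(w)$. Thus $\chi_\rho=1/|\det F|\ge\kappa^{1-n}$ for all small $\rho$. Fatou's lemma, as $\rho\to0$, proves the claim. □

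We sum over all pairs, using the two claims and the inequality $1/V\le2\kappa/\|w\|$ on $\mathcal W_V$. The probability in the lemma is at most

$$(n\kappa/\sigma)^{O(n)}\sum_{U,V}\int_{\mathcal W_V}\frac{\operatorname{vol}_{n-1}\mathcal Y_U(w)}{\|w\|}\,dw.$$

Each pair $(w,y)$ is counted for $O(n^2\log^2\kappa)$ pairs $(U,V)$. It therefore remains to bound

$$I:=\int_{|w|\le s}\frac{\operatorname{vol}_{n-1}\{y\in w^\perp\mid|y|<2\varepsilon/s\}}{\|w\|}\,dw.$$

Deleting the $j$th coordinate multiplies volumes in $w^\perp$ by $|w_j|/\|w\|$. With $\xi_j:=w_j/s_j$, the integrand is thus at most $(4\varepsilon)^{n-1}/(\Pi(s)|\xi_j|)$ for every $j$. Consequently,

$$I\le(4\varepsilon)^{n-1}\int_{[-1,1]^n}\frac{d\xi}{\|\xi\|_\infty}=(4\varepsilon)^{n-1}\,\frac{n2^n}{n-1}.\qquad\square$$

We now fix the *smoothed model*. Let $m\ge n\ge2$, $0<\sigma\le1$, and $0<\delta\le1/2$. Let $\bar A\in\mathbb R^{m\times n}$ have rows of norm at most one. Put $A:=\bar A+\sigma G$, where $G$ has independent standard normal entries, and write $Z:=m/(\sigma\delta)$.

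**Lemma 5.6.** *In the smoothed model, there is a number $\kappa=Z^{O(1)}$ such that, with probability at least $1-\delta^{n-1}/2$,*

$$\|A\|\le\kappa,\qquad\|B^{-1}\|\le\kappa^n\ \text{ for all }n\times n\text{ submatrices }B\text{ of }A,\tag{12}$$

*and $T_A(R)\le Z^{O(1)}\log R\,(\log\log R)^3$ for all $R\ge16$.*

*Proof.* Almost surely, all $n\times n$ submatrices are nonsingular, and $Av$ has no zero component for any nonzero $v\in\mathbb Z^n$.

The Frobenius norm of $G$ satisfies $\mathbb E\exp(\|G\|_F^2/4)=2^{mn/2}$. For $\kappa\ge\sqrt m$, this gives $\Pr(\|A\|>\kappa)\le2^{mn/2}\exp(-(\kappa-\sqrt m)^2/4)$. If $\|B^{-1}\|>\kappa^n$, then some row of $B$ is within $\sqrt n\,\kappa^{-n}$ of the span of the others. The probability that this happens for some $B$ is at most $m^nn^{3/2}\kappa^{-n}/\sigma$. Hence (12) fails with probability at most $\delta^{n-1}/4$ if $\kappa$ is a large enough fixed power of $Z$.

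Assume (12), so that $\kappa^{-n^2}\le|\det B|\le\kappa^n$ for all $B$. Let $R\ge1$ and $0<\varepsilon<1/(2n)$, and suppose that $T_A(R)\ge1/\varepsilon$. By Lemma 4.4(i), there are $B$ and $v$ such that $s:=|Bv|\in(0,\kappa R]^n$ is $\varepsilon$-bad for $B$. We adjust $s$ as follows.

- If $\Pi(s)>|\det B|$, we scale $s$ down until equality holds. The same $u$ still satisfies (11), and Minkowski's theorem supplies a new $v$.
- If $\Pi(s)<\varepsilon^n|\det B|$, we increase $s$ within $(0,\kappa R]^n$ until equality holds. The same $v$ still satisfies (11), and Minkowski's theorem supplies a new $u$.

Finally, we round each component up to a power of two. The resulting vector is $2\varepsilon$-bad for $B$ and satisfies

$$s\in(0,2\kappa R]^n,\qquad\varepsilon^n\kappa^{-n^2}\le\Pi(s)\le(2\kappa)^n.$$

These conditions do not depend on $A$. They leave $O(n^2\log(\kappa R/\varepsilon))$ choices for each of $s_1,\dots,s_{n-1}$, and then $O(n^2\log(\kappa/\varepsilon))$ choices for $s_n$. There are at most $m^n$ choices for $B$. By Lemma 5.5,

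$$\Pr\big(\text{(12) holds and }T_A(R)\ge1/\varepsilon\big)\le\big(Z^{O(1)}\,\varepsilon\log(R/\varepsilon)\big)^{n-1}\log(1/\varepsilon).$$

For $j=1,2,\dots$, apply this with $R_j:=\exp(2^j)$ and $\varepsilon_j:=\zeta2^{-j}j^{-3}$, where $0<\zeta<1/(2n)$. The right-hand side is at most $(Z^{O(1)}\zeta\log^2(1/\zeta))^{n-1}j^{-2}$. If $1/\zeta$ is a large enough fixed power of $Z$, the sum over $j$ is at most $\delta^{n-1}/4$. Outside these events, $T_A(R_j)<1/\varepsilon_j$ for all $j$. Given $R\ge16$, it remains to take the least $j$ with $R_j\ge R$. □

### 5.5. Step 5.

We can now prove the results announced in §1.

**Theorem 5.1.** *There is an absolute constant $C$ such that, in the smoothed model, the following holds with probability at least $1-\delta^{n-1}$. For every $R\ge16$ and every $b\in\mathbb R^m$ for which $P=\{x\mid Ax\le b\}$ is a polytope of diameter at most $R$,*

$$\operatorname{rk}(P)\le\Big(\frac m{\sigma\delta}\Big)^C\log R\,(\log\log R)^4.$$

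*Proof.* The empty polytope has rank zero. For all others, insert the bound of Lemma 5.6 for $T_A(NR)$ into Lemma 5.3, and use $n\le m$ and $N=O(n^4)$. □

The theorem does not depend on the noise having infinite precision.

**Corollary 5.1.** *There is an absolute constant $C$ such that, in the smoothed model and for each fixed $R\ge16$, the following holds with probability at least $1-\delta^{n-1}$. Whenever $\|\tilde A-A\|\le(ZR)^{-Cn}$, every polytope $\{x\mid\tilde Ax\le b\}$ of diameter at most $R$ has rank at most $Z^C\log R\,(\log\log R)^4$.*

*Proof.* The probability that $|a_iv|<\rho$ for some $i$ and some integral $v$ with $0<\|v\|\le NR$ is at most $m(3NR)^n\rho/\sigma$. This is at most $\delta^{n-1}/2$ for a suitable $\rho=(ZR)^{-O(n)}$. Exclude this event, and assume the conclusions of Lemma 5.6.

For each such $v$, (12) shows that all vectors in $Q_A(v)$ have norm at most $\kappa^{n+1}NR$. If $\|\tilde A-A\|\le\rho/(2\kappa^{n+1}NR)$, then every $x\in Q_A(v)$ satisfies $|\tilde Ax|\le\frac32|Av|\le3|\tilde Av|$. Hence $T_{\tilde A}(NR)\le3T_A(NR)$, and Lemma 5.3 applies. □

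We turn to the logarithm law. A set of positive reals has *density zero* if its intersection with $[0,X]$ has measure $o(X)$.

**Theorem 5.2.** *Let $m>n\ge2$. For Lebesgue-almost every $(A,b)$ for which $P=\{x\mid Ax\le b\}$ is a nonempty polytope, there is a constant $C_P$ such that*

$$\frac{\log t}{(\log\log t)^4}\le\operatorname{rk}(tP)\le C_P\log t\,(\log\log t)^4.$$

*The upper bound holds for all $t\ge16$, and the lower bound holds for all $t\ge16$ outside a set of density zero.*

*Proof.* The upper bound follows from Theorem 5.1 with $\bar A=0$, $\sigma=1$, and $\delta\to0$. In the rest of the proof, implied constants may depend on $(A,b)$.

Put $X_j:=\exp(2^j)$, $\eta_j:=j^22^{-j}$, and

$$S_j:=\{w\in[1/X_j,X_j]^n\mid\Pi(w)\le\eta_j^{n-1}\}.$$

For large $j$, this set contains all $w>0$ with $w_1,\dots,w_{n-1}\in[X_j^{-1/n},1]$ and $\eta_j^{n-1}/2\le\Pi(w)\le\eta_j^{n-1}$. Hence $\operatorname{vol}S_j\ge\frac12(j^2/n)^{n-1}$. By Theorem 4.2 and the Borel-Cantelli lemma, almost every lattice of determinant one meets $S_j$ for all large $j$. The same therefore holds for $|\det B|^{-1/n}B\mathbb Z^n$, for almost every matrix $B$.

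The Borel-Cantelli lemma also shows that almost every $p\in\mathbb R^n$ satisfies

$$\inf\{\|u\|^{n+1}|up|\mid u\in\mathbb Z^n\setminus\{0\}\}>0.\tag{13}$$

After discarding a null set of data $(A,b)$, we may assume these two properties for all $n\times n$ submatrices and the corresponding basic solutions. We may also assume that no $n+1$ constraints are tight at a common point. Fix a vertex $p$ of $P$, and let $B$ consist of the $n$ rows that are tight at $p$.

For all large $j$, choose $v_j\in\mathbb Z^n$ with $Bv_j\in|\det B|^{1/n}S_j$. Then $\nu_B(v_j)\le\eta_j^{n-1}$. By Lemma 4.4(i) and (ii), there is a nonzero integral vector $u_j=y_jB$ with

$$|y_j|\,|Bv_j|\le2n\eta_j.$$

The bounds on the components of $Bv_j$ give $\|v_j\|=O(X_j)$ and $\|u_j\|=O(X_j)$.

Let $X$ be large, and let $j$ be the largest index with $X_j^{n+2}\le X$. Then $2^j=\Theta(\log X)$. By (13), $X|u_jp|\ge1$. Consequently, all $t\in[X,2X]$ outside a set of measure at most $6X/j$ satisfy

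$$\operatorname{dist}(t\,u_jp,\mathbb Z)\ge1/j.$$

For such a $t$, consider the point $q:=tp-X_j^{3/2}v_j$. Its slack in each constraint of $tP$ that belongs to $B$ is at least a constant times $X_j^{1/2}$. Its slack in every other constraint is $\Theta(t)-O(X_j^{5/2})$, and $t\ge X_j^4$. For large $X$, the polytope $tP$ thus contains a unit cube with integral vertices that contains $q$. Hence $q\in(tP)_I$, and Lemma 5.4 gives

$$\operatorname{rk}(tP)\ge\frac1{2nj\eta_j}=\frac{2^j}{2nj^3}\ge\frac{\log t}{(\log\log t)^4}.$$

Since $j\to\infty$ as $X\to\infty$, the excluded values of $t$ have density zero. □

Next, we identify the matrices for which the rank does not grow at all.

**Theorem 5.3.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, and suppose that no row of $A$ is orthogonal to a nonzero integral vector. The polytopes $\{x\mid l\le Ax\le b\}$, for $l,b\in\mathbb R^m$, have bounded rank if and only if every nonsingular $n\times n$ submatrix $B$ of $A$ satisfies*

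$$\inf\{\Pi(Bv)\mid v\in\mathbb Z^n\setminus\{0\}\}>0.\tag{14}$$

*Proof.* By Lemma 4.4, (14) holds for all $B$ exactly if $\omega_A$ is bounded away from zero on $\mathbb Z^n\setminus\{0\}$. In that case $T_A$ is bounded. Appending the rows of $-A$ does not change $T_A$, so Lemma 5.3 bounds the rank.

Conversely, let $v\in\mathbb Z^n\setminus\{0\}$ and $\omega:=\omega_A(v)$. After changing the signs of some rows, we may assume that $Av>0$. By Lemma 4.4(i), some nonzero integral $u=yA$ satisfies $|y|\,|Av|=\omega$. Choose $p$ with $up=1/2$, put $\mu:=2f/\omega$, and consider

$$P:=p-\mu v+\mu Q_A(v)=\{x\mid Ap-2\mu Av\le Ax\le Ap\}.$$

This polytope has lattice width $4f$, so its center $p-\mu v$ lies in $P_I$ by Lemma 4.1. Lemma 5.4 yields $\operatorname{rk}(P)\ge1/(2\omega)$. Thus a bound on the rank keeps $\omega_A$ away from zero. □

For $n=2$, the condition says that the slope of every row is badly approximable. For any $n$, let $\beta_1,\dots,\beta_n$ be a basis of a totally real number field with embeddings $\tau_1,\dots,\tau_n$, and let $A=(\tau_i(\beta_j))$. Then $\Pi(Av)$ is the absolute value of a field norm, so it is a positive rational number with bounded denominator. Hence all parallelepipeds with these nonrational facet normals have bounded rank, whatever their size and position.

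For $n\ge3$, such matrices are rare. Up to scaling of the rows, the square matrices satisfying (14) form a set of Hausdorff dimension zero (Einsiedler et al. [14, Theorem 1.6]). For $n=3$, the assertion that all of them come from cubic fields is the conjecture of Cassels and Swinnerton-Dyer [5], which implies Littlewood's conjecture. Theorem 5.3 restates that conjecture in terms of cutting planes; it does not decide it.

We close with a bound for explicit data. By the Cauchy-Binet formula, its hypothesis holds, for example, if the entries of $A$ are square roots of distinct primes.

**Corollary 5.2.** *Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have algebraic entries. Suppose that, for every $k\le n$, any $k$ rows define linearly independent forms on every $k$-dimensional rational subspace. Then, for every $\varepsilon>0$ and $R\ge1$, all polytopes $\{x\mid Ax\le b\}$ of diameter at most $R$ have rank $O(R^\varepsilon)$, where the constant depends on $A$ and $\varepsilon$.*

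*Proof.* We use Schmidt's subspace theorem [22]: for $k$ linearly independent forms in $k$ variables with algebraic coefficients, the nonzero integral $x$ at which their product has absolute value less than $\|x\|^{-\varepsilon}$ lie in finitely many proper rational subspaces.

Fix an $n\times n$ submatrix $B$. We show by induction on $k$ that $\|v\|^\varepsilon\,\Pi(Bv)$ is bounded away from zero on the nonzero integral vectors of each $k$-dimensional rational subspace $V$. The case $k=0$ is vacuous. By hypothesis, the $k$th smallest component of $|Bv|$ is at least a constant times $\|v\|$ on $V$. So $\Pi(Bv)$ is at least a constant times the product of the $k$ smallest components. Applied to each choice of $k$ rows, the subspace theorem gives the desired bound outside finitely many proper rational subspaces of $V$. The induction hypothesis covers those subspaces.

The case $k=n$ and Lemma 4.4(i) and (iii) give $T_A(R)=O(R^\varepsilon)$. Since $\varepsilon$ is arbitrary, Lemma 5.3 completes the proof. □
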